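# Proper Dual Purpose Learning with Linear Requesters

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dual purpose framework of Amin, DeSalvo and Rostamizadeh, one rule decides both which examples are labeled and which are withheld from the model. They showed that matching passive learning takes $\Omega((\eta+\rho)T)$ labels in $T$ rounds, where $\rho$ is the request rate and $\eta$ the optimal conditional loss. We determine how far this obstruction goes for their example, linear requesters, assuming linear classifiers, misclassification loss, $\rho\le1/2$ and a known non-atomic marginal.

On the Euclidean sphere in $\mathbb R^d$, $d\ge3$, we raise the bound to $\Omega(T)$ for learners whose requesters stay linear during training. We also find the minimax final and online excess loss of proper learners there, up to logarithmic factors. The upper bounds use a random halfspace of mass exactly $\rho$ that contains every point with probability exactly $\rho$. We prove that ellipsoids are the only smooth convex surfaces on which such a halfspace always exists. On other domains, under arbitrary label noise and for fixed $\rho<1/2$, proper learning is far harder: it needs $e^{\Theta(d)}$ rounds on the worst strictly convex surface, and it is impossible on the ball.

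## 1 Introduction

We study a system that routes some of its inputs to an expert and lets a model handle the rest. The expert's answers are the only training labels, so the routing rule determines what the system can learn.

Consider a moderation service that sends a post for review when a linear score of its embedding exceeds a threshold. The designer may change the weights as often as she likes, provided the review queue receives at most a fraction $\rho$ of the traffic. She wants to know whether this freedom is enough to train the system.

Amin et al. [2021] call such a learner *proper*. Their lower bound says that $\Omega((\eta+\rho)T)$ requests are needed to attain the passive rate both at the end of training and on half of the rounds. They therefore allow a larger budget and a more complicated requester during training. This leaves open what a proper learner can achieve. In particular, when $\eta\le\rho$ their bound has the same order as the budget that a proper learner already has.

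Our first result is that the shape of the requester is an obstacle in itself. For data on the Euclidean sphere, $Q$ labels collected through halfspaces of any mass are, in the worst case, worth only $O(Q)$ random labels. Matching passive learning then takes $\Omega(T)$ requests, however small the positive numbers $\eta$ and $\rho$ are. No condition on the training rounds is needed.

Our second result is that this bound is tight up to logarithmic factors, even for proper learners. For every non-atomic distribution on the sphere, halfspaces of mass $\rho$ can simulate a coin of bias $\rho$ exactly, in every dimension.

Finally, we show that the sphere is exceptional. Under arbitrary label noise, write the minimax final excess loss as $\min\{1,\sqrt{N/T}\}$. Full feedback gives $N=O(d)$. For proper learners we prove the following.

| Domain | Request rate | $N$ |
|---|---|---|
| Euclidean sphere | $\rho\le1/2$ | $\Theta(d/\rho)$ |
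| $\ell_p$ sphere, $2<p<\infty$ | $\rho\le1/16$ | $\Omega(d^{2-2/p})$ |
| $\ell_p$ sphere, $1\le p<2$ | $\rho<1/(4d)$ | $\Omega(\exp(d^{2/p-1}/2))$ |
| Worst strictly convex surface | fixed $\rho<1/2$ | $e^{\Theta(d)}$ |
| Euclidean ball | $\rho<1/2$ | no convergence |

Moreover, among smooth convex surfaces in dimension at least three, exact simulation of the coin characterizes ellipsoids.

### 1.1 Related Work

Gangrade et al. [2021] also study labels that are revealed only on abstention. They compete with error-free selective classifiers, and explore by abstaining at random, as in label-efficient prediction [Cesa-Bianchi et al., 2005]. Neither their algorithms nor the DPL-IWAL algorithm of Amin et al. keep the requester in a prescribed class. The exponent $1/3$ in our online rate is familiar from problems where information must be paid for [Alon et al., 2015].

In active learning with unrestricted queries, the leading term of the label complexity is $d\eta^2/\epsilon^2$ [Beygelzimer et al., 2009, Hanneke, 2025]. Our lower bound for linear requesters is $d\eta/\epsilon^2$, so the entire saving disappears. Distributions on parallel circles were used as hard cases for active learning by Dasgupta [2005]. Our $\ell_p$ examples compare flat and spiky vectors, as in lower bounds for frequency moments [Bar-Yossef et al., 2004].

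The closest antecedent of our sampler is that the exterior dihedral angles of an ideal hyperbolic polyhedron sum to $2\pi$ at each vertex [Rivin, 1996]. This gives a fractional perfect matching on the polyhedron's graph; see also Dillencourt [1990]. Theorem 3 can be viewed as a counterpart for measures, at every mass and in every dimension. Edelsbrunner et al. [2025] prove a different exact covering identity, for simplices whose circumspheres enclose $k$ points. Our characterization of ellipsoids starts from Ungar's [1954] observation that a nonzero function can integrate to zero over all caps of one size.

## 2 Setting and Preliminaries

Let $\mathcal X\subset\mathbb R^d$ with $d\ge3$, and let $\rho\in(0,1/2]$. The requester class $\mathcal R$ consists of all open or closed halfspaces, the empty set and the whole space. The class $\mathcal H$ consists of the corresponding $\pm1$-valued classifiers.

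Examples are drawn i.i.d. from a distribution on $\mathcal X\times\{\pm1\}$ whose marginal $P$ is non-atomic and known to the learner. Some condition on atoms is needed, since a proper learner can never label an atom of mass above $\rho$. Define
$$\mathcal R_\rho=\{r\in\mathcal R:P(r)\le\rho\},\qquad L(h,r)=\Pr[h(x)\ne y\mid x\notin r].$$
Let $L^*=\inf_{\mathcal H\times\mathcal R_\rho}L$ and $\mathcal L(h,r)=L(h,r)-L^*$. For $\eta\in[0,1/2]$, let $\mathfrak D_\eta$ be the set of these distributions with $L^*\le\eta$. The set $\mathfrak D_{1/2}$ places no restriction on the labels.

On round $t$ the learner chooses $(h_t,r_t)$, possibly at random, from what it has seen so far. It then observes $x_t$, and observes $y_t$ exactly when $x_t\in r_t$. After $T$ rounds it outputs $(\hat h,\hat r)\in\mathcal H\times\mathcal R_\rho$.

**Definition 1.** A learner is *linear* if $(h_t,r_t)\in\mathcal H\times\mathcal R$ on every round, and *proper* if also $r_t\in\mathcal R_\rho$. Its *final excess* is $\mathbb E\,\mathcal L(\hat h,\hat r)$. The *online excess* of a proper learner is $\frac1T\sum_t\mathbb E\,\mathcal L(h_t,r_t)$.

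We denote the passive rate for $n$ labels by
$$\Delta(n)=\min\{1,\ \sqrt{d\eta/n}+d/n\}.$$
The letters $c,C$ denote positive constants, universal unless stated otherwise. A *convex surface* is the boundary of a convex body.

## 3 Lower Bounds

We begin with the sphere. Our construction puts the informative examples on the equator, between two nearby latitudes whose labels are already known. A halfspace that collects part of the equator also collects a comparable part of one of those latitudes. A fourth latitude carries pure noise of mass $\rho$, so a proper learner pays for each wasted request by leaving some noise uncovered.

**Theorem 1.** *Let $\mathcal X=S^{d-1}$, and let $Q,\gamma>0$.*

*(a) If a linear learner makes at most $Q$ requests in expectation and has final excess at most $\epsilon$ on every distribution in $\mathfrak D_\eta$, then $\epsilon\ge c\,\Delta(Q)$.*

*(b) If a proper learner has online excess at most $\gamma$ and final excess at most $\epsilon$ on every distribution in $\mathfrak D_\eta$, then*
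$$\min\{\gamma,\epsilon\}\ge c\,\Delta\big(T\min\{\rho,\gamma\}\big).$$

*Both parts remain true for distributions that have a Bayes classifier in $\mathcal H$.*

For $\eta>0$ and large $T$, part (a) shows that final excess $K\sqrt{d\eta/T}$ requires $Q\ge(c/K)^2T$. On the same distributions, the union of one halfspace and one thin margin band sees every informative label at request rate at most $\rho+\eta$.

On other domains, halfspaces of small mass can be much worse than random sampling.

**Theorem 2.** *In each case below, for every $T$, every proper learner has final excess at least $c\min\{1,\sqrt{N/T}\}$ on some distribution in $\mathfrak D_{1/2}$.*

*(a) $\rho<1/2$, $\mathcal X$ is the Euclidean unit ball, and $N=\infty$.*

*(b) $\rho<1/2$, $d\ge d_0$, $\mathcal X$ is a suitable strictly convex surface, and $N=e^{c'd}$.*

*(c) $\rho\le1/16$, $\mathcal X$ is the $\ell_p$ unit sphere with $2<p<\infty$, and $N=d^{2-2/p}$.*

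*(d) $\rho<1/(4d)$, $\mathcal X$ is the $\ell_p$ unit sphere with $1\le p<2$, and $N=\exp(d^{2/p-1}/2)$.*

*In (a) and (b), the constants $c,c',d_0$ depend only on $\rho$.*

Case (a) is elementary: a point of large halfspace depth is never labeled. In case (b), every point can be separated from all the others, but only an exponentially small part of the informative region can be requested at once. Both theorems are proved in Appendix A.

## 4 Proper Dual Purpose Labeling Algorithm

We now construct a sampler that matches Theorem 1. A uniformly random direction, thresholded at mass $\rho$, need not cover all points equally often. We instead anchor the halfspace at a random unlabeled example.

**Definition 2.** Let $P$ be non-atomic on $S^{d-1}$. Draw $z\sim P$ and a standard Gaussian vector $g$ in $z^\perp$. The *pivot requester* is
$$r=\{x:\langle g+\tau z,x\rangle\ge\tau\},$$
where $\tau$ is the smallest number for which this set has mass $\rho$.

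Equivalently, we project stereographically from $z$ and request the top $\rho$ fraction in the direction $g$.

**Algorithm 1** (DPL-Pivot, with sampling rate $q\in(0,\rho]$). Start with $S=\emptyset$, and on each round do the following.

1. Choose $(h_t,\tilde r_t)\in\mathcal H\times\mathcal R_\rho$ to minimize, within $1/|S|$,
$$\hat L(h,r)=\frac{|\{(x,y)\in S:h(x)\ne y,\ x\notin r\}|}{|S|\,(1-P(r))}.$$
If $S$ is empty, choose any pair.
2. With probability $q/\rho$, let $r_t$ be a fresh pivot requester, and add $(x_t,y_t)$ to $S$ if $x_t\in r_t$.
3. Otherwise, let $r_t=\tilde r_t$ and leave $S$ unchanged.

After round $T$, repeat step 1 and return the resulting pair.

The minimization in step 1 is not claimed to be computationally efficient.

## 5 Generalization and Label Complexity Guarantees

The sample $S$ needs no importance weights, because the pivot requester has no selection bias.

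**Theorem 3.** *For every non-atomic $P$ on $S^{d-1}$, the pivot requester is almost surely well defined, has $P(r)=\rho$, and satisfies $\Pr[x\in r]=\rho$ for every $x\in S^{d-1}$.*

The proof exchanges the pivot $z$ and the test point $x$ by a reflection. This turns the quantile of the fixed point $x$ into the quantile of the random point $z$, which is uniform.

Let $\Lambda=\min\{\log^2(eT),\eta^{-1/2}\}$.

**Theorem 4.** *On the sphere, DPL-Pivot is proper, and so makes at most $\rho T$ requests in expectation. On $\mathfrak D_\eta$, its final excess is at most $C\Lambda\Delta(qT)$ and its online excess is at most $4q+C\Lambda\Delta(qT)$.*

**Corollary 1.** *On the sphere, up to a factor $O(\Lambda)$, the minimax final excess of proper learners over $\mathfrak D_\eta$ is $\Delta(\rho T)$, and their minimax online excess is*
$$\min\Big\{1,\ (d\eta/T)^{1/3}+\sqrt{d/T}+\Delta(\rho T)\Big\}.$$

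When $\eta$ is bounded away from zero, both rates are tight up to constants. Next, we show that the exponential dependence in Theorem 2(b) is the worst possible.

**Proposition 1.** *On every strictly convex surface, some proper learner has final excess at most $C\sqrt{dM/T}$ on $\mathfrak D_{1/2}$, where $M=(C\log(1/\rho)/\rho)^d$.*

These guarantees are proved in Appendix B.

Theorem 3 extends to ellipsoids by an affine map. Our last result, proved in Appendix C, says that it extends to no other smooth convex surface.

**Theorem 5.** *Let $\mathcal X$ be a $C^\infty$ convex surface in $\mathbb R^d$, $d\ge3$, that is not an ellipsoid, and let $\rho_*=(1-1/\sqrt5)/2$. There are non-atomic probability measures $\mu,\nu$ on $\mathcal X$ such that*
$$\sup\{\nu(r):r\in\mathcal R,\ \mu(r)\le\rho_*\}<\rho_*.$$
*Consequently, no random halfspace of $\mu$-mass at most $\rho_*$ contains every point with probability at least $\rho_*$.*

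## 6 Conclusion

With linear requesters, the cost of being proper depends on the geometry of the data. On the Euclidean sphere, the minimax final excess is that of passive learning from $\rho T$ labels, up to logarithmic factors. On other domains the cost can be exponential or infinite. We have not determined the exact rates on $\ell_p$ spheres, or whether Theorem 5 holds without smoothness or at every rate below $1/2$.

## A Lower Bound Proofs

### A.1 Proof of Theorem 1

**The distributions.** Write $x=(x_0,x')$ with $x'\in\mathbb R^{d-1}$, and let $\nu_s$ be uniform on the latitude $\{x_0=s\}$. Put $\nu=\nu_0$ and $\mu=(\nu_\delta+\nu_{-\delta})/2$. For every $\xi>0$, a small enough $\delta\in(0,1/2)$ ensures that
$$\mu(r)\ge\nu(r)/2-\xi\qquad\text{for all }r\in\mathcal R.\tag{1}$$

To see this, let $r$ have inner normal $(v_0,v')$ and threshold $\tau$, and choose $s=\pm\delta$ with $v_0s\ge0$. If $v'=0$, then $\nu_s(r)\ge\nu(r)$. Otherwise scale so that $|v'|=1$. For $u$ uniform on $S^{d-2}$, we have $\nu(r)=\Pr[u_1>\tau]$ and $\nu_s(r)\ge\Pr[u_1>\tau+\delta^2]$. The distribution function of $u_1$ is uniformly continuous, which gives (1).

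For $\beta\in(0,1/8]$ and $\lambda\in(0,1]$, take
$$P=\rho\,\nu_{1/2}+(1-\rho)\big(\beta\nu+(1-\beta)\mu\big).$$
The labels depend on a unit vector $w\in\mathbb R^{d-1}$. They are fair coins on $\nu_{1/2}$, equal $\operatorname{sgn}x_0$ on $\mu$, and have mean $\lambda\operatorname{sgn}\langle w,x'\rangle$ on $\nu$. The classifier $\operatorname{sgn}(2x_0/\delta+\langle w,x'\rangle)$ is Bayes. Pairing it with the requester $\{x_0\ge1/2\}$ shows that
$$L^*\le\eta_0:=\beta(1-\lambda)/2\le1/16.$$

**The cost of a pair.** Fix $(h,r)\in\mathcal H\times\mathcal R_\rho$, and let $\phi=\phi(h,w)=\int h(x)\operatorname{sgn}\langle w,x'\rangle\,d\nu$. Let $m=\rho(1-\nu_{1/2}(r))$ be the uncovered noise mass. By (1) and $P(r)\le\rho$,
$$m\ge(1-\rho)(\nu(r)/2-\xi).$$
We also have $1-P(r)\le1-\rho+m$. The probability of an error outside $r$ is at least $m/2+(1-\rho)\beta\big((1-\lambda\phi)/2-\nu(r)\big)$. Hence
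$$\begin{aligned}(1-P(r))(L(h,r)-\eta_0)&\ge\tfrac7{16}m+(1-\rho)\big(\tfrac12\beta\lambda(1-\phi)-\tfrac18\nu(r)\big)\\&\ge(1-\rho)\big(\tfrac12\beta\lambda(1-\phi)+\tfrac3{32}\nu(r)-\xi\big).\end{aligned}$$
Since $(1-\rho)/(1-P(r))\in[1/2,1]$, this gives
$$\mathcal L(h,r)\ge\tfrac14\beta\lambda(1-\phi(h,w))+\tfrac1{32}\nu(r)-\xi.\tag{2}$$

**The information collected.** Draw $w$ uniformly, and let $J=\sum_t\mathbb E\,\nu(r_t)$, where the expectation includes $w$. Let $\mathbb P_w$ be the law of the transcript, including the learner's randomness. Let $\mathbb P_0$ be its law when the labels on $\nu$ are fair coins. Each observed label from $\nu$ contributes at most $\lambda^2$ to the divergence. By the chain rule,
$$\mathbb E_w\mathrm{KL}(\mathbb P_w\|\mathbb P_0)\le\lambda^2\beta J.$$

For fixed $h$, the function $w\mapsto\phi(h,w)$ is odd and $(2/\pi)$-Lipschitz in geodesic distance. Concentration on the sphere [Ledoux, 2001] gives $\mathbb E_we^{s\phi(h,w)}\le e^{C_0s^2/d}$ for all $s$, with $C_0$ universal.

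Now let $h$ be any classifier computed from the transcript. Apply the Donsker–Varadhan inequality, with reference measure the product of the prior and $\mathbb P_0$:
$$s\,\mathbb E\phi(h,w)\le\lambda^2\beta J+C_0s^2/d.$$
Take $s=d/(4C_0)$ and $c_0=1/(16C_0)$. If $\lambda^2\beta J\le c_0d$, then $\mathbb E\phi(h,w)\le1/2$.

**The parameters.** Given $n>0$, let $\bar\eta=\min\{\eta,1/8\}$.

- If $c_0d/n\ge\bar\eta$, take $\lambda=1$ and $\beta=\min\{1/8,c_0d/n\}$.
- Otherwise, take $\beta=\bar\eta$ and $\lambda=\sqrt{c_0d/(\bar\eta n)}$.

In both cases $\eta_0\le\eta$, $\lambda^2\beta n\le c_0d$ and $\beta\lambda\ge c\Delta(n)$. Choose $\xi\le\beta\lambda/16$. If $J\le n$, then by (2) every pair in $\mathcal H\times\mathcal R_\rho$ computed from the transcript has expected excess at least $\beta\lambda/16$.

For (a), inequality (1) gives $\nu(r)\le4P(r)+2\xi$ for all $r\in\mathcal R$. Take $n=5Q$ and also require $\xi\le Q/(2T)$. Then $J\le n$.

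For (b), take $n=64T\min\{\rho,\gamma\}$ and also require $\xi\le\min\{\rho/2,\gamma\}$. The inequality just used gives $J\le5\rho T$, while (2) gives $J\le32T(\gamma+\xi)\le64T\gamma$. So $J\le n$, and the bound applies to the output and to every $(h_t,r_t)$.

Both parts follow because $\Delta(Kn)\ge\Delta(n)/K$ for $K\ge1$. ∎

### A.2 Proof of Theorem 2

Say that $\mu$ *$(\alpha,v)$-hides* $\nu$ if every $r\in\mathcal R$ with $\mu(r)\le\alpha$ has $\nu(r)\le v$.

**Lemma 1.** *Let $\mu,\nu_1,\dots,\nu_k$ be non-atomic probability measures on $\mathcal X$. Suppose that $\mu$ $(\alpha,v)$-hides $\nu=\frac1k\sum_i\nu_i$, where $\alpha>\rho$. Suppose also that for every $\sigma\in\{\pm1\}^k$, some $h\in\mathcal H$ equals $\sigma_i$ almost surely under $\nu_i$ for all $i$; this is automatic for $k=1$. Put $\beta=1-\rho/\alpha$. Then every proper learner has final excess at least $\frac\beta4\min\{1,\sqrt{k/(32vT)}\}$ on some distribution in $\mathfrak D_{1/2}$.*

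*Proof.* Let $\lambda$ be the minimum in the statement, and let $P=(1-\beta)\mu+\beta\nu$. Examples from $\mu$ have fair labels, and examples from $\nu_i$ have labels of mean $\lambda\sigma_i$, with $\sigma$ uniform. We may tell the learner which component generated each example. Then $L^*\le(1-\lambda\beta)/2$, and
$$L(\hat h,\hat r)=\frac12-\frac\lambda2\sum_i\sigma_im_i,\qquad m_i=\frac{\beta\int_{\mathcal X\setminus\hat r}\hat h\,d\nu_i}{k(1-P(\hat r))},\qquad|m_i|\le\frac{2\beta}k.$$

Let $n_i$ be the expected number of observed labels from $\nu_i$. Every $r\in\mathcal R_\rho$ has $\mu(r)\le\alpha$, so $\sum_in_i\le vT$.

Compare the transcripts for $\sigma_i=\pm1$ with the transcript for $\sigma_i=0$. By the triangle, Pinsker and Jensen inequalities, the total variation distance between the first two, averaged over the other signs, is at most $\sqrt{2\lambda^2n_i}$. Thus
$$\sum_i\mathbb E\,\sigma_im_i\le\frac{2\beta}k\sum_i\sqrt{2\lambda^2n_i}\le2\beta\sqrt{2\lambda^2vT/k}\le\beta/2.$$
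The expected excess is therefore at least $\lambda\beta/4$. ∎

**Lemma 2.** *Let $\mu_0,\nu_0$ be finitely supported on a convex surface. Suppose that for all unit $w$ and all $\tau$,*
$$\mu_0(\langle w,x\rangle>\tau)\le\alpha\quad\Longrightarrow\quad\nu_0(\langle w,x\rangle\ge\tau)\le v.\tag{3}$$
*Spread each atom non-atomically over a small enough neighborhood in the surface. Then the resulting $\mu$ $(\alpha,v)$-hides the resulting $\nu$.*

*Proof.* Otherwise there are violating halfspaces for a sequence of radii tending to zero. We may take their normals to be unit and their thresholds bounded, and pass to a limit $(w,\tau)$. Eventually, the neighborhood of each atom with $\langle w,x\rangle>\tau$ lies inside the halfspace, and that of each atom with $\langle w,x\rangle<\tau$ lies outside it. This contradicts (3). ∎

It remains to exhibit the measures.

**Case (a).** Let $\alpha=(\rho+1/2)/2$ and let $\mu$ be uniform on the sphere. Choose $a>0$ with $\mu(x_1>a)>\alpha$, and let $\nu$ be uniform on the open ball of radius $a$. Every halfspace meeting that ball has $\mu$-mass above $\alpha$. Apply Lemma 1 with $k=1$ and $v=0$.

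**Case (b).** With the same $\alpha$, choose $a\in(0,1]$ and $\xi>0$ such that $\Pr[\mathcal N(0,1)>a]-\xi>\alpha$. Draw $n=C_1d$ standard Gaussian vectors $g_i$, where $C_1$ is a large integer depending on $\xi$. For large $d$, the VC inequality and Gaussian tail bounds show that both of the following hold with positive probability:

- The empirical measure $\mu_0$ is within $\xi$ of the Gaussian measure on every halfspace.
- We have $d/2\le|g_i|^2\le2d$, and $\langle g_i,g_j\rangle\le d/4$ for $i\ne j$.

Fix such vectors. The premise of (3) now forces $\tau>a$.

For $K\ge1$, put $\theta=a/(2K)$ and $\kappa=\theta^4/20\le1/320$. Fix $K$ so large that $(1-2e^{-K^2/4})^{C_1}\ge e^{-\kappa}$. Let $u\sim\mathcal N(0,I/d)$ and
$$F=\{u:|\langle u,g_i\rangle|\le K\text{ for all }i,\ \ 3/4\le|u|^2\le5/4\}.$$
By Šidák's [1967] inequality, the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. With a chi-square tail bound, this gives
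$$\Pr[u\in F]\ge e^{-\kappa d}-2e^{-d/128}\ge\tfrac12e^{-\kappa d}$$
for large $d$. For fixed $u'\in F$, we have $\Pr[\langle u,u'\rangle>\theta^2/2]\le e^{-2\kappa d}$. We can therefore greedily choose $M\ge\frac12e^{\kappa d}$ vectors $u_j\in F$ whose pairwise inner products are at most $\theta^2/2$. Let $\nu_0$ be uniform on the points $2Ku_j$.

Among all the points $g_i$ and $2Ku_j$, the functional $\langle u_j,\cdot\rangle$ is at least $3K/2$ at $2Ku_j$ and at most $K$ elsewhere. For $d>4K^2$, the functional $\langle g_i,\cdot\rangle$ is uniquely maximized at $g_i$. So each point lies on the boundary of a Euclidean ball that contains the others in its interior. The intersection of these balls is strictly convex, and its boundary $\mathcal X$ contains all the points.

Suppose that $m$ of the points $2Ku_j$ satisfy $\langle w,x\rangle\ge a$. Summing the corresponding $u_j$ gives
$$m^2\theta^2\le\Big|\sum u_j\Big|^2\le2m+m^2\theta^2/2,$$
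so $m\le4/\theta^2$. Thus (3) holds with $v=e^{-\kappa d/2}$ for large $d$. Apply Lemmas 2 and 1 with $k=1$.

**Case (c).** Let $\alpha=1/8$. Let $\mu_0$ be uniform on $d^{-1/p}\{\pm1\}^d$, and let $\nu_0$ be uniform on $e_1,\dots,e_d$. For unit $w$ and independent random signs $s_i$, the sum $Z=\sum_iw_is_i$ has $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$. By symmetry and the Paley–Zygmund inequality, $\Pr[Z>1/3]\ge32/243>1/8$.

The premise of (3) therefore forces $\tau>d^{-1/p}/3$. At most $9d^{2/p}$ coordinates of $w$ reach $\tau$, so (3) holds with $v=9d^{2/p-1}$. The classifier $\operatorname{sgn}\langle\sigma,x\rangle$ equals $\sigma_i$ near $e_i$. Apply Lemmas 2 and 1 with $k=d$.

**Case (d).** Let $\alpha=2\rho<1/(2d)$. Let $\mu_0$ be uniform on $\pm e_1,\dots,\pm e_d$, and let $\nu_0$ be uniform on $d^{-1/p}\{\pm1\}^d$. The premise of (3) forces $\tau\ge\|w\|_\infty\ge d^{-1/2}$. By Hoeffding's inequality, (3) holds with $v=\exp(-d^{2/p-1}/2)$. Apply Lemmas 2 and 1 with $k=1$. ∎

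## B Proofs of Generalization and Label Complexity Guarantees

### B.1 Proof of Theorem 3

For $g\perp z$ and $y\in S^{d-1}\setminus\{z\}$, define
$$s_{z,g}(y)=\frac{\langle g,y\rangle}{1-\langle z,y\rangle},\qquad F_{z,g}(\tau)=P\{y:\langle g+\tau z,y\rangle\ge\tau\}=P\{s_{z,g}\ge\tau\}.$$

Fix $z$. The score $s_{z,g}(y)$ is the inner product of $g$ with the stereographic image of $y$, and stereographic projection is injective. Two distinct points therefore have equal scores with probability zero over $g$. Since $P$ is non-atomic, Fubini's theorem shows that, for almost every $g$, two independent draws from $P$ almost surely have different scores.

For such $g$, the function $F_{z,g}$ decreases continuously from $1$ to $0$. Hence the pivot requester is well defined and has mass $\rho$. For $x\ne z$,
$$x\in r\iff F_{z,g}(s_{z,g}(x))\le\rho.\tag{4}$$

Now fix $x$, so that $z\ne x$ almost surely, and put $s=s_{z,g}(x)$. Let $g'$ be the image of $g$ under the orthogonal reflection that exchanges $z$ and $x$. Then
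$$g'=g-\frac{2\langle g,z-x\rangle}{|z-x|^2}(z-x)=g+s(z-x).$$
It follows that $s_{x,g'}(z)=s$ and $g'+sx=g+sz$. The halfspaces that define $F_{z,g}(s)$ and $F_{x,g'}(s)$ thus coincide, and
$$F_{z,g}(s_{z,g}(x))=F_{x,g'}(s_{x,g'}(z)).\tag{5}$$

Given $z$, the vector $g'$ is standard Gaussian in $x^\perp$. This law does not depend on $z$, so $g'$ and $z$ are independent. Given almost any $g'$, the right side of (5) is a continuous survival function evaluated at a draw from its own distribution. It is therefore uniform on $[0,1]$. By (4), $\Pr[x\in r]=\rho$. ∎

### B.2 Proof of Theorem 4

Properness follows from Theorem 3. The same theorem shows that each example is stored with probability $q$, independently of its value and of the past. So before round $t$, the set $S$ is an i.i.d. sample whose size $n$ has law $\mathrm{Bin}(t-1,q)$.

The sets $\{(x,y):h(x)\ne y,\ x\notin r\}$ have VC dimension $O(d)$. Write $p$ and $\hat p$ for the probability and empirical frequency of such a set. We use two standard bounds for $n\ge1$ [Boucheron et al., 2005]:

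- $\mathbb E\sup|\hat p-p|\le C\sqrt{d/n}$.
- With probability at least $1-1/n$, all the sets satisfy $|\hat p-p|\le\sqrt{p\alpha}+\alpha$, where $\alpha=Cd\log(en)/n$.

Since $1-P(r)\ge1/2$, the first bound gives expected excess at most $C\min\{1,\sqrt{d/n}\}$. The second gives $|\hat L-L|\le\sqrt{2L\alpha}+2\alpha$ for every pair. The loss $L$ of the chosen pair then satisfies
$$L\le L^*+\sqrt{2L^*\alpha}+\sqrt{2L\alpha}+4\alpha+1/n,$$
so $L-L^*\le C(\sqrt{\eta\alpha}+\alpha)$. Its expected excess is thus also at most $C\log(eT)\Delta(n)$.

After adjusting $C$, both bounds hold for all $n\ge0$ with $n+1$ in place of $n$. They are increasing and concave in $1/(n+1)$, and $\mathbb E[1/(n+1)]\le1/(qt)$. Therefore, for $t\le T+1$,
$$\mathbb E\,\mathcal L(h_t,\tilde r_t)\le C\min\{1,\ \sqrt{d/(qt)},\ \log(eT)\Delta(qt)\}.$$
Since $\min\{1,\sqrt{d/n}\}\le\eta^{-1/2}\Delta(n)$ for $\eta>0$, both the value at $t=T+1$ and the average over $t\le T$ are at most $C\Lambda\Delta(qT)$.

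On an exploration round,
$$L(h_t,r_t)\le\frac{L(h_t,\tilde r_t)+\rho}{1-\rho}\le L(h_t,\tilde r_t)+4\rho.$$
Such rounds have probability $q/\rho$, so they add at most $4q$ to the online excess. ∎

### B.3 Proof of Corollary 1

For the final excess, use Theorem 1(a) with $Q=\rho T$ and Theorem 4 with $q=\rho$.

For the online excess, let $q_0=(d\eta/T)^{1/3}+\sqrt{d/T}$. Then $\Delta(q_0T)\le q_0$, so Theorem 4 with $q=\min\{\rho,q_0\}$ gives the upper bound. Theorem 1(b) gives $\gamma\ge c\Delta(\rho T)$ and $\gamma\ge c\Delta(\gamma T)$. If $\gamma<c$, the latter implies $\gamma^3\ge c^2d\eta/T$ and $\gamma^2\ge cd/T$. ∎

### B.4 Proof of Proposition 1

By the $\varepsilon$-net theorem [Matoušek, 2002], some set $V\subset\mathcal X$ of size at most $Cd\log(1/\rho)/\rho$ meets every halfspace of mass above $\rho$. Add $d+1$ points of $\mathcal X$ so that its convex hull is full-dimensional. The hull has $M_0\le\binom{|V|}d\le M$ facets.

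The open halfspace beyond each facet misses $V$, and so belongs to $\mathcal R_\rho$. By strict convexity, these halfspaces cover $\mathcal X\setminus V$, which has full measure.

Order the halfspaces. On each round, request one of them uniformly at random, and store the example only if this is the first halfspace that contains it. Almost every example is then stored with probability $1/M_0$, independently of its value. The argument of B.2, with $q=1/M_0$, completes the proof. ∎

## C Proof of Theorem 5

We magnify the surface near a point where it differs from a quadric. This produces a small perturbation of $S^2$, on which we construct $\mu$ and $\nu$ by a first-order calculation. All integrals over $S^2$ use normalized area.

### C.1 Reduction to a Perturbed Sphere

At a point of positive Gauss curvature, choose affine coordinates in which the body lies in $\{x_d\ge0\}$ and the surface is locally
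$$x_d=|x'|^2+\psi(x')+O(|x'|^4),$$
with $\psi$ a homogeneous cubic. We use the Maschke–Pick–Berwald theorem [Nomizu and Sasaki, 1994, Chapter II]: a connected smooth hypersurface in $\mathbb R^d$, $d\ge3$, with definite second fundamental form and vanishing Fubini–Pick cubic form lies on a nondegenerate quadric. In the coordinates above, that cubic form vanishes at the base point exactly when $|x'|^2$ divides $\psi$.

The points of positive curvature form a nonempty open set. Suppose $\psi$ were divisible at all of them. A component of this set would then lie on a nondegenerate quadric, whose curvature never vanishes. By continuity of curvature, the component would also be closed. It would therefore be all of $\mathcal X$, making $\mathcal X$ an ellipsoid.

So at some point $|x'|^2$ does not divide $\psi$. As $|x'|^2$ is squarefree, the Nullstellensatz gives orthonormal real vectors $v_1,v_2$ with $\psi(v_1+iv_2)\ne0$. It suffices to construct the measures on the section of $\mathcal X$ by $\operatorname{span}(v_1,v_2,e_d)$. We may thus assume that $d=3$ and that $\psi(\cos\theta,\sin\theta)$ has a nonzero Fourier coefficient of frequency three.

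For small $\delta>0$, consider the projective map
$$\Pi(x',x_3)=\frac{(2\delta x',\ x_3-\delta^2)}{x_3+\delta^2},\qquad|\Pi x|^2=1-\frac{4\delta^2(x_3-|x'|^2)}{(x_3+\delta^2)^2}.$$
Its denominator is positive on the body, so it preserves convexity and intersections with halfspaces. It sends the interior point $(0,\delta^2)$ to the origin.

For $z\in\mathbb R^2$, let $u(z)=(2z,|z|^2-1)/(1+|z|^2)$. Define a continuous function on $S^2$ by
$$f(u(z))=\frac{2\psi(z)}{(1+|z|^2)^2},\qquad f(e_3)=0.$$
On a small fixed neighborhood of the base point in $\mathcal X$, substituting the local expansion gives, uniformly,
$$\Pi x=u(x'/\delta)+O(\delta),\qquad|\Pi x|^2=1-2\delta f(u(x'/\delta))+O(\delta^2).$$
Outside that neighborhood, $x_3$ is bounded below by a positive constant. There $\Pi x=e_3+O(\delta)$ and $|\Pi x|^2=1+O(\delta^2)$. Hence
$$\Pi\mathcal X=\Big\{\frac u{1+\delta f_\delta(u)}:u\in S^2\Big\},\qquad f_\delta\to f\text{ uniformly as }\delta\to0.\tag{6}$$

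By the choice of $\psi$, there is a complex number $\zeta$ with $|\zeta|=1/2$ such that the degree-three harmonic $Y(u)=\operatorname{Re}\big(\zeta(u_1+iu_2)^3\big)$ satisfies $\int fY>0$.

### C.2 A Density Lemma

Put $b=1/\sqrt5$. Let $A\phi(w)$ be the integral of $\phi$ over the cap $\{\langle w,u\rangle\ge b\}$, and let $B\phi(w)$ be its average over the boundary circle. Then $A1=\rho_*$ and $B1=1$.

By the Funk–Hecke formula, $A$ and $B$ are self-adjoint. They multiply harmonics of degree $n\ge1$ by
$$\frac{(1-b^2)P_n'(b)}{2n(n+1)}\qquad\text{and}\qquad P_n(b),$$
respectively, where $P_n$ is the Legendre polynomial. In particular, $AY=0$ and $BY=-bY$.

**Lemma 3.** *Every continuous mean-zero function on $S^2$ is a uniform limit of functions $Ak+bY\cdot A\ell$, with $k,\ell$ continuous and mean-zero.*

*Proof.* Let $E=\{n\ge1:P_n'(b)=0\}$. We first show that if $n\in E$, then $n\ge3$ and none of $n+1,\dots,n+6$ is in $E$.

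Write $P_n'(b)=p_n\prod_{j=1}^{n-1}\frac{(2j+1)b}j$. The identity $nP_{n+1}'(b)=(2n+1)bP_n'(b)-(n+1)P_{n-1}'(b)$ becomes
$$p_1=p_2=1,\qquad p_{n+1}=p_n-\frac{5(n^2-1)}{4n^2-1}\,p_{n-1}\quad(n\ge2).$$
Two consecutive terms cannot vanish. The coefficient of $p_{n-1}$ has absolute value in $[1.2,1.25]$ for $n\ge5$. If $p_n=0$, then $n\ge3$, and after rescaling so that $p_{n+1}=1$ we obtain
$$\begin{gathered}p_{n+2}=1,\qquad p_{n+3}\in[-0.25,-0.2],\qquad p_{n+4}\in[-1.5,-1.4],\\ p_{n+5}\in[-1.26,-1.08],\qquad p_{n+6}\ge0.42.\end{gathered}$$

Now let a signed measure $\pi$ annihilate all the functions $Ak+bY\cdot A\ell$. Taking $k$ and $\ell$ to be harmonics shows that neither $\pi$ nor $Y\pi$ has a component of degree outside $E\cup\{0\}$.

Fix $n\in E$, and let $\pi_n$ be the degree-$n$ component of $\pi$. If $W$ is a harmonic of degree $n+3$, then $YW$ has components only in degrees $n,\dots,n+6$. Therefore
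$$0=\int YW\,d\pi=\int W\,Y\pi_n.$$
So the homogeneous polynomial $Y\pi_n$ has no harmonic component of top degree, and is divisible by $|u|^2$. This quadratic is irreducible and divides no nonzero harmonic polynomial. Hence $\pi_n=0$.

Thus $\pi$ is a multiple of area, and the Hahn–Banach theorem gives the claim. ∎

### C.3 The Two Measures

Let $G=\frac b2\big(B(fY)-Bf\cdot BY\big)$, and define $\kappa$ by
$$6\kappa=\int G=\frac b2(1-b^2)\int fY>0.$$
Apply Lemma 3 to $G-6\kappa$ to find continuous mean-zero $k,\ell$ with
$$Ak+bY\cdot A\ell-G\le-3\kappa.\tag{7}$$
In the parametrization (6), let $\mu$ have density $1+\delta\ell$, and let $\nu$ have density $1+\delta\ell+Y+\delta k$. For small $\delta$, these are non-atomic probability measures.

Put $s=2A\ell-bBf-2\kappa$. For unit $w$, the halfspace $\{\langle w,x\rangle\ge b+\delta s(w)\}$ corresponds to
$$C_w=\{u:\langle w,u\rangle\ge(b+\delta s(w))(1+\delta f_\delta(u))\}.$$
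Under normalized area, the height $\langle w,u\rangle$ is uniform on $[-1,1]$ and independent of the azimuth. At each azimuth, the boundary of $C_w$ lies at height $b+\delta(s(w)+bf)+o(\delta)$, with $f$ evaluated at height $b$. So for every continuous $\phi$, uniformly in $w$,
$$\int_{C_w}\phi=A\phi(w)-\frac\delta2\big(sB\phi+bB(f\phi)\big)(w)+o(\delta).$$

Applying this to $1$, $\ell$, $Y$ and $k$ gives
$$\begin{aligned}\mu(C_w)&=\rho_*+\delta\kappa+o(\delta),\\ \nu(C_w)-\mu(C_w)&=\delta\big(Ak+bY\cdot A\ell-G-\kappa bY\big)(w)+o(\delta).\end{aligned}$$
By (7) and $|bY|\le1/2$, for small $\delta$ and every $w$ we have
$$\mu(C_w)>\rho_*\qquad\text{and}\qquad\nu(C_w)\le\rho_*-\delta\kappa.$$

Halfspaces with inner normal $w$ are nested. Any of them with $\mu$-mass at most $\rho_*$ therefore cuts out a subset of $C_w$, and has $\nu$-mass at most $\rho_*-\delta\kappa$. Pulling the measures back by $\Pi$ proves the first assertion.

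For the second, a random halfspace $r$ with $\mu(r)\le\rho_*$ satisfies $\int\Pr[x\in r]\,d\nu(x)=\mathbb E\,\nu(r)<\rho_*$. ∎
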